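\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{rmk}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{A power saving for the fluctuations of random Green functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $G$ be the Green function of a Schr\"odinger operator on $\Z^d$, $d\geq2$, whose i.i.d.\ potential has a finite moment of some positive order. We prove that $-\log|G(0,x)|$ differs from a deterministic norm of $x$ by $O(\|x\|^\chi)$, with exponential tails, where $\chi<1/2$ depends only on $d$. This holds for non-negative, non-zero potentials at energy zero. It also holds for potentials with bounded density at any energy where a fractional moment of $G$ decays exponentially, in particular at every non-real energy. At energy zero, for positive potentials bounded away from zero and infinity, we lower the exponent $2$ in the Gaussian tail bound throughout its range.
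\end{abstract}

\section{Introduction}

Let $d\geq2$, and consider the random Schr\"odinger operator
\[ (H\psi)(x)=(1+V(x))\psi(x)-\frac1{2d}\sum_{y\sim x}\psi(y) \]
on $\ell^2(\Z^d)$, where the $V(x)$ are real, independent and identically distributed. Fix an energy $z$ with $\im z\geq0$, and put
\[ G=(H-z)^{-1},\qquad T(x,y)=-\log|G(x,y)|. \]
Our subject is the size of the fluctuations of $T(0,x)$ when the $\ell_1$ norm $\|x\|$ is large.

If $V\geq0$ and $z=0$, then
\[ \rho(x)=T(0,x)-\tfrac12T(0,0)-\tfrac12T(x,x) \]
is a positive-temperature analogue of a first-passage time. Under mild conditions, Zerner \cite{Z} proved that $\rho(x)$ is asymptotic to a deterministic norm $\|x\|_V$ and has variance $O(\|x\|)$. For potentials bounded away from zero and infinity, Sodin \cite[Theorem 1]{S} obtained the tail bound
\begin{equation}\label{eq:gauss}
\PP\{|\rho(x)-\E\rho(x)|\geq t\}\leq C\exp\Big\{-\frac{t^2}{C\|x\|}\Big\}.
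\end{equation}
For potentials taking two positive values with equal probabilities, he also proved \cite[Theorem 2]{S} that
\begin{equation}\label{eq:log}
\Var\rho(x)\leq C\|x\|/\log(\|x\|+2).
\end{equation}
Kubota \cite{Ku} established concentration on the scale $\|x\|^{1/2}$ for unbounded potentials; his paper also describes a bound of the form (\ref{eq:gauss}) due to Ioffe and Velenik.

The models for (\ref{eq:gauss}) and (\ref{eq:log}) are the theorems of Talagrand \cite{T} and Benjamini--Kalai--Schramm \cite{BKS} on first-passage percolation; see \cite{BR,DHS1,DHS2} for extensions of the latter. Kesten \cite{K} asked whether one can save a power of $\|x\|$ in the variance. Basu, Sidoravicius and Sly \cite{BSS} obtained such a saving for a class of rotationally invariant planar models. Armstrong and Bou-Rabee \cite{AB} proved one for rotationally invariant models in all dimensions $d\geq2$, with exponential tails. They also report a lattice version, in directions where the limit shape satisfies a non-degenerate $C^{2,\alpha}$ condition, which has not been verified. Sharper results for particular planar passage models have been announced in preliminary form; see the introduction of \cite{KPZ}.

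For other energies the random walk expansion of $G$ has terms of varying phase, or diverges. In the localised regime in $d=2$ the variance of $T(0,x)$ is expected to be of order $\|x\|^{2/3}$ \cite{SOP}. Sodin \cite[Section 4]{S} asked for a proof of the much weaker estimate $o(\|x\|^2)$ for non-real $z$.

\vspace{2mm}\noindent
We prove a power saving in both settings, in every direction, with no assumption on the limit shape. We always assume that $\E|V(0)|^\alpha<\infty$ for some $\alpha>0$, and that one of the following holds.
\begin{itemize}
\item[(P)] $z=0$, $V\geq0$, and $\PP\{V(0)>0\}>0$.
\item[(L)] $V(0)$ has a bounded density, and for some $s\in(0,1)$ and $C<\infty$
\[ \sup_{0<\eta<1}\E\big|(H-z-i\eta)^{-1}(0,x)\big|^s\leq Ce^{-\|x\|/C},\qquad x\in\Z^d. \]
\end{itemize}
The decay in (L) holds for every non-real $z$, and for every real $z$ outside the almost sure spectrum, by the Combes--Thomas estimate \cite{CT}. It holds for all real $z$ at large disorder, by the theorem of Aizenman and Molchanov \cite{AM}. For real $z$, the entries of $G$ are understood as limits of those of $(H+\eta)^{-1}$ in case (P), and of $(H-z-i\eta)^{-1}$ in case (L), as $\eta\downarrow0$.

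\begin{thm}\label{thm:main}
For every $d\geq2$ there is $\chi=\chi(d)<1/2$ with the following property. Suppose that $V(0)$ has a finite moment of some positive order, and that \textup{(P)} or \textup{(L)} holds. Then there are a deterministic norm $\|\cdot\|_V$ on $\R^d$ and a constant $C$, depending on $d$, $z$ and the law of $V$, such that
\[ \E\exp\Big\{\frac{\big|T(0,x)-\|x\|_V\big|}{C\|x\|^\chi}\Big\}\leq2,\qquad x\neq0. \]
In particular, $\Var T(0,x)=O(\|x\|^{2\chi})$ and $\E T(0,x)=\|x\|_V+O(\|x\|^\chi)$.
\end{thm}

\begin{thm}\label{thm:tail}
For every $d\geq2$ there is $\beta=\beta(d)\in(1,2)$ such that, under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{eq:tail}
\PP\big\{\big|T(0,x)-\|x\|_V\big|\geq t\big\}\leq C\exp\Big\{-\frac{t^\beta}{C\|x\|^{\beta-1}}\Big\}
\end{equation}
for $x\neq0$ and $0\leq t\leq\|x\|^{3/5}$. If $z=0$ and $V(0)$ takes values in a compact subset of $(0,\infty)$, then (\ref{eq:tail}) holds for all $t\geq0$. The constant $C$ depends on $d$, $z$ and the law of $V$.
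\end{thm}

\begin{rmk}
The variable $T(x,x)$ has exponential tails (Lemma~\ref{l:apriori}), so Theorem~\ref{thm:main} applies to $\rho$ and improves (\ref{eq:log}) by a power. In the setting of (\ref{eq:gauss}), $T(x,x)$ is bounded, and Theorem~\ref{thm:tail} bounds the left-hand side of (\ref{eq:gauss}) as well. The exponent $\|x\|(t/\|x\|)^2$ is thus replaced by $\|x\|(t/\|x\|)^\beta$. Case \textup{(L)} answers the question from \cite{S} for potentials with bounded density and a finite moment.
\end{rmk}

The plan of the proof is close to that of \cite{BSS,AB}. From \cite{BSS} come the passage between scales and the use of independent slabs. As in \cite{AB}, we improve an exponential moment about the limiting norm, control endpoints by chaining and a union bound over cells, and use the averaging of \cite{BKS} at each scale. The bound on the mean uses Alexander's convex hull argument \cite{A}.

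Two difficulties are not met in those works. First, $T$ is not a minimum over paths and is not monotone in $V$. We show that it is nevertheless a local geodesic metric up to logarithmic errors. Second, the limit shape may have faces and corners. We use caps of this unknown shape as cells. Endpoints can then be moved in one direction only, and a path cannot be repaired locally after resampling. Instead we bound influences by \emph{inserting} a slab, and we obtain hypercontractivity by replacing a minimum over coarse paths with a soft minimum.

\section{Proof of Theorem~\ref{thm:main}}

From now on $C$ stands for constants depending on $d$ alone, and $C_*$ for constants that may also depend on $z$ and the law of $V$. Both may change from line to line. Set
\[ \|Y\|_\psi=\inf\{\sigma>0:\E e^{|Y|/\sigma}\leq2\}. \]
This is a norm, $\E|Y|\leq\|Y\|_\psi$, and $\|\max_{j\leq J}|Y_j|\|_\psi\leq C\log(2J)\max_j\|Y_j\|_\psi$.

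\begin{lemma}\label{l:apriori}
There is $s>0$ such that, for all $a,b,y\in\Z^d$,
\begin{gather}
\E|G(a,b)|^s\leq C_*e^{-\|a-b\|/C_*},\qquad \E|G(a,b)|^{-s}\leq C_*^{1+\|a-b\|},\label{eq:ap1}\\
\E\Big|\frac{G(a,y)G(y,b)}{G(a,b)}\Big|^s\leq C_*.\label{eq:ap2}
\end{gather}
\end{lemma}

By this lemma, proved below, and Jensen's inequality, the even function $m(x)=\E T(0,x)+C_*$ is subadditive for a suitable $C_*$, and lies between $\|x\|/C_*$ and $C_*(1+\|x\|)$. Hence there is a norm $\|\cdot\|_V$, which we abbreviate to $|\cdot|$, such that
\begin{equation}\label{eq:norm}
|x|\leq m(x),\qquad m(x)=|x|(1+o(1))\quad(x\to\infty).
\end{equation}
Lengths and balls refer to this norm unless stated otherwise.

\begin{prop}\label{p:start}
There is $A\geq1$ such that $\|T(0,x)-|x|\|_\psi\leq A|x|^{3/4}$ for all $x\neq0$.
\end{prop}

Let $\chi\in[2/5,1/2]$. A function $\omega:(0,\infty)\to(0,\infty)$ is \emph{$\chi$-admissible} if $\omega(1)=A$,
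\begin{equation}\label{eq:omega}
k^\chi\omega(r)\leq\omega(kr)\leq k^{3/4}\omega(r)\qquad(k\geq1,\ r>0),
\end{equation}
and $\|T(0,x)-|x|\|_\psi\leq\omega(|x|)$ for all $x\neq0$.

\begin{prop}\label{p:half}
There are $\chi=\chi(d)\in[2/5,1/2)$ and $n_0\geq1$, the latter depending also on $z$ and the law of $V$, such that every $\chi$-admissible $\omega$ satisfies
\[ \|T(0,x)-|x|\|_\psi\leq\omega(|x|)/2\qquad(|x|\geq n_0). \]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions
\[ \omega_j(r)=A\max\big\{2^{-j}r^{3/4},\ \min(r^{3/4},n_0^{3/4-\chi}r^\chi)\big\} \]
satisfy (\ref{eq:omega}). Also $\omega_{j+1}\geq\omega_j/2$, and $\omega_j(r)=Ar^{3/4}$ for $r\leq n_0$. By the two propositions and induction, every $\omega_j$ is admissible. Let $j\to\infty$.
\end{proof}

The rest of this section contains the proofs of Lemma~\ref{l:apriori} and Proposition~\ref{p:start}.

\begin{proof}[Proof of Lemma~\ref{l:apriori}]
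Assume (P). Then $G(a,b)$ is the sum, over walks $x_0=a,\dots,x_k=b$, of $(2d)^{-k}\prod_j(1+V(x_j))^{-1}$. Let $\gamma=\E(1+V(0))^{-1}<1$, and let $R_k$ be the number of sites visited by a simple random walk up to time $k$. A walk from $a$ to $b$ visits at least $\|a-b\|$ sites, so
\[ \E G(a,b)\leq\gamma^{\|a-b\|/2}\sum_k\mathbf E\gamma^{R_k/2}. \]
The sum is finite, since $\sum_k\mathbf P\{R_k=j\}\leq Cj^2$ by the mean exit time from a ball. Keeping one shortest walk gives the second bound in (\ref{eq:ap1}). Walks through $y$ contribute $G(a,y)G(y,b)/G(y,y)$ to $G(a,b)$, so the ratio in (\ref{eq:ap2}) is at most $G(y,y)$ (cf.\ \cite{S}).

Assume (L). For real $z$, the norm $\|(H-z-i\eta)^{-1}\delta_0\|_2$ increases as $\eta\downarrow0$ and has bounded $s$-th moment. By the spectral theorem the limit defining $G$ exists almost surely. The first bound in (\ref{eq:ap1}) follows from (L). By Fatou's lemma it suffices to prove the other two for $\im z>0$, uniformly for bounded $z$. For small $s$, the bounded density and the moment assumption give
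\begin{equation}\label{eq:onesite}
\E|V(0)-\nu|^{-s}\leq C_*(1+|\nu|)^{-s},\qquad\nu\in\mathbb C.
\end{equation}
To get the decay in $\nu$, use $(1+|\nu|)^s\leq(1+|V(0)|)^s+|V(0)-\nu|^s$ and Cauchy--Schwarz.

For a polynomial $P$ which is affine in each of $J$ entries of $V$, let $[P]$ be the largest modulus of its coefficients. Integrating one variable at a time, we get
\begin{equation}\label{eq:multi}
\E|P|^s\leq C_*^J[P]^s,\qquad\E|P|^{-s}\leq C_*^J[P]^{-s}.
\end{equation}
Let $S_0$ be a shortest lattice path from $a$ to $b$, and let $S_j$ be the set of sites at graph distance $j$ from it. Put $S=S_0\cup S_1\cup S_2$ and $J=\#S\leq C(1+\|a-b\|)$. By the Schur complement formula, $G|_{S\times S}=M^{-1}$, where $M=H|_S-z-\Sigma$. Here $\Sigma$ is supported on $S_2\times S_2$, does not depend on $V|_S$, and has $\im\Sigma\geq0$. Thus $G(a,b)=\pm Q/P$, where $P=\det M$ and $Q$ is a minor of $M$. Condition on $V$ outside $S$.

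Write $M|_{S_2\times S_2}=V|_{S_2}-W$ and $D=|\det(W+i)|$. Since $\im W\geq0$, we have $(W+i)^*(W+i)\geq1+W^*W$. By the Cauchy--Binet formula, every minor of $W$, including the empty one, has modulus at most $D$. At $V|_S=0$ the matrix $M$ differs from $-(0\oplus W)$ by a matrix of bounded norm. Expanding its principal minors gives $[P]\leq C_*^JD$.

Once $S_1$ is deleted, $M$ is the direct sum of a tridiagonal block on $S_0$ and the block on $S_2$. So the coefficient of $\prod_{u\in S_1}V(u)$ in $Q$ is $\pm(2d)^{-\|a-b\|}\det(V|_{S_2}-W)$. Evaluating it at $V|_{S_2}=-i$ gives $[Q]\geq C^{-J}D$. Now (\ref{eq:multi}) and Cauchy--Schwarz prove the second bound in (\ref{eq:ap1}), with $s/2$ in place of $s$.

Finally, $G(a,b)$ is a linear fractional function of $V(y)$, almost surely not identically zero. Its logarithmic derivative is $-G(a,y)G(y,b)/G(a,b)$. This is therefore a sum of at most two terms $\pm(V(y)-\nu)^{-1}$, with $\nu$ independent of $V(y)$, and (\ref{eq:onesite}) gives (\ref{eq:ap2}).
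\end{proof}

Fix a large constant $C_0$ of type $C_*$. Given $n\geq2$, let $\cE\geq1$ be the least number such that
\begin{equation}\label{eq:metric}
\begin{gathered}
|a-b|/C_0-\cE\leq T(a,b)\leq C_0|a-b|+\cE,\\
T(a,b)\leq T(a,y)+T(y,b)+\cE
\end{gathered}
\end{equation}
whenever $|a|,|b|,|y|\leq n^2$. Lemma~\ref{l:apriori} and a union bound give
\begin{equation}\label{eq:E}
\PP\{\cE>t\}\leq n^{C_*}e^{-t/C_*}.
\end{equation}
If $z=0$ and $V(0)$ lies in a compact subset of $(0,\infty)$, the walk expansion gives $\cE\leq C_*$.

For a finite $U\subset\Z^d$, let $\partial U$ be the set of ordered pairs of neighbours of which exactly one lies in $U$. Suppose that $V'$ has the law of $V$ and agrees with $V$ on $U$, and mark the corresponding objects by primes. The identity $G'1_U-1_UG=G'[1_U,H]G$ gives
\begin{equation}\label{eq:res}
|G(a,b)-1_U(b)G'(a,b)|\leq\sum_{(u,u')\in\partial U}|G'(a,u)||G(u',b)|,\qquad a\in U.
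\end{equation}
The sum is finite, so this passes to real $z$. We use two consequences, for points in the ball of radius $n^2$.

\smallskip\noindent\emph{Cutting.} If $a\in U$ and $b\notin U$, then some point $y$ of a pair in $\partial U$ satisfies
\[ T(a,y)+T(y,b)\leq T(a,b)+C_*(\cE+\log\#\partial U). \]
\emph{Locality.} If $a,b\in U$ and $T'(a,u)+T(u',b)\geq T(a,b)+\log(2\#\partial U)$ for all $(u,u')\in\partial U$, then $|T(a,b)-T'(a,b)|\leq1$.

\begin{lemma}\label{l:chain}
Let $|x|=n$ and $C_*\leq r\leq n$. There are random variables $\Phi$ and $\cE'$ such that
\[ |T(0,x)-\Phi|\leq C_*\frac nr(\cE'+\log r), \]
where $\cE'$ satisfies (\ref{eq:E}), and $\cE'\leq C_*$ if $\cE\leq C_*$ almost surely. Moreover:
\begin{itemize}
\item[(a)] $\|\Phi-\E\Phi\|_\psi\leq C_*\sqrt{nr}$;
\item[(b)] if $\sigma\geq1$ and $\|T(0,y)-|y|\|_\psi\leq\sigma$ for $0<|y|\leq2r$, then
\[ \E\exp\{|\Phi-n|/(C_*\sigma)\}\leq r^{C_*n/r}. \]
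\end{itemize}
\end{lemma}

\begin{proof}
Let $L$ be a large constant of type $C_*$, and let $\E_a$ denote conditional expectation given $V$ on the ball of radius $Lr$ about $a$. For $|a-b|\leq2r$ let $T_r(a,b)$ be $\E_aT(a,b)$, truncated to $[0,Lr]$. Put $\cE'=\cE+\max_{|a|\leq n^2}\E_a\cE$; it satisfies (\ref{eq:E}) by Jensen's inequality.

Obtain $V'$ by resampling $V$ outside this ball. If $\cE(V)+\cE(V')\leq r$, then (\ref{eq:metric}) and locality give $|T(a,b)-T'(a,b)|\leq1$. Otherwise (\ref{eq:metric}) bounds this difference by $C_*(\cE(V)+\cE(V'))$. Averaging over the resampled entries, we get $|T(a,b)-T_r(a,b)|\leq C_*\cE'$ for $|a|\leq C_*n$.

A \emph{chain} is a sequence $0=x_0,\dots,x_J=x$ with
\[ 0<|x_i-x_{i-1}|\leq2r,\qquad|i-j|\leq L(1+|x_i-x_j|/r). \]
In particular $J\leq2Ln/r$. Rounding equally spaced points of $[0,x]$ gives a chain of total length at most $n+C_*n/r$. Define $\Phi$ as the minimum of $\sum_iT_r(x_{i-1},x_i)$ over chains. The required upper bound on $T(0,x)-\Phi$ follows from (\ref{eq:metric}).

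The lower bound is trivial unless $\cE\leq r/C_*$, because $0\leq\Phi\leq C_*n$. In that case, as long as $|x_i-x|>2r$, obtain $x_{i+1}$ by cutting $(x_i,x)$ with the ball of radius $r$ about $x_i$. Then append $x$. Every cut lowers $T(\cdot,x)$ by at least $r/(4C_0)$, whereas $T(x_i,x)-T(x_j,x)\leq C_0|x_i-x_j|+2\cE$. So the procedure stops and yields a chain, if $L$ is large. Adding the cutting inequalities proves the lower bound.

For (a) we use a standard consequence of Talagrand's convex distance inequality \cite{T}. Let $f$ be a function on a product space. Suppose that for each $\xi$ there is a set $I$ of at most $J$ coordinates with $f(\xi')\leq f(\xi)+b\,\#\{i\in I:\xi'_i\neq\xi_i\}$ for all $\xi'$. Then $\PP\{|f-\operatorname{med}f|\geq t\}\leq4e^{-t^2/(4Jb^2)}$. Take as coordinates the restrictions of $V$ to cubes of side $\lceil r\rceil$. An optimal chain involves at most $C_*n/r$ cubes, and each cube affects at most $C_*$ of its terms. So $b=C_*r$ will do.

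In (b), Jensen's inequality gives $\|T_r(a,b)-|a-b|\|_\psi\leq\sigma$. Along a fixed chain, terms whose indices differ by more than $C_*$ depend on disjoint sets of sites. By H\"older's inequality,
\[ \E\exp\Big\{\frac1{C_*\sigma}\sum_i\big|T_r(x_{i-1},x_i)-|x_i-x_{i-1}|\big|\Big\}\leq2^J. \]
There are at most $r^{C_*n/r}$ chains. All have length at least $n$, and one has length at most $n+C_*n/r$. Summing over chains gives (b).
\end{proof}

In what follows $\ell$ denotes a linear functional on $\R^d$ with $\max_{|y|\leq1}\ell(y)=1$. Put $\Theta(n)=\max_{|x|\leq n}(m(x)-|x|)$. The next lemma is a form of the argument in \cite{A}.

\begin{lemma}\label{l:hull}
Let $0<\epsilon\leq1/8$. Suppose that for every $\ell$ there is $y\in\Z^d$ with $r/4\leq|y|\leq2r$ and $m(y)\leq\ell(y)+\epsilon r$. Then $\Theta(n)\leq8\epsilon n+\Theta(4dr)$ for all $n$.
\end{lemma}

\begin{proof}
Such a $y$ has $\ell(y/m(y))\geq1-4\epsilon$. Hence the convex hull of the points $y/m(y)$, $0<|y|\leq2r$, contains the ball of radius $1-4\epsilon$. By Carath\'eodory's theorem, every $x\in\Z^d$ can be written as $\sum_{j=0}^d\alpha_jy_j$, with $\alpha_j\geq0$, $|y_j|\leq2r$ and $\sum\alpha_jm(y_j)\leq(1+8\epsilon)|x|$. The lattice vector $x'=\sum(\alpha_j-\lfloor\alpha_j\rfloor)y_j$ has length at most $4dr$. Therefore
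\[ m(x)\leq\sum\lfloor\alpha_j\rfloor m(y_j)+|x'|+\Theta(4dr)\leq\sum\alpha_jm(y_j)+\Theta(4dr).\qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:start}]
Lemma~\ref{l:chain}(a) with $r=n^{1/3}$ gives
\[ \|T(0,x)-m(x)\|_\psi\leq C_*n^{2/3}\log n\qquad(|x|\leq n,\ n\geq2). \]
It remains to show that $\Theta(n)\leq C_*n^{3/4}$ for $n\geq1$.

Let $|x|=n$ be large. With positive probability, $\cE\leq n^{0.7}$ and $|T(a,b)-m(b-a)|\leq n^{0.7}$ for all $|a|,|b|\leq n$. Cutting $(0,x)$ with the ball of radius $n/2$, we find $y$ with $|y|=n/2+O(1)$ and $m(y)+m(x-y)\leq m(x)+n^{3/4}$. By (\ref{eq:norm}), $|x-y|=n/2+o(n)$.

Fix $\ell$, and set $\phi(x)=(m(x)-\ell(x))/|x|\geq0$. Since $|y|+|x-y|\geq n$, one of the vectors $x'\in\{y,x-y\}$ satisfies $\phi(x')\leq\phi(x)+n^{-1/4}$, and $n/3\leq|x'|\leq2n/3$. By (\ref{eq:norm}) there are arbitrarily long vectors with arbitrarily small $\phi$. Start from one of them, and repeat this step until the length is at most $r$. For large $r$, this verifies the assumption of Lemma~\ref{l:hull} with $\epsilon=Cr^{-1/4}$. Taking $r=n/(8d)$, we get $\Theta(n)\leq Cn^{3/4}+\Theta(n/2)$ for large $n$, which suffices.
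\end{proof}

\section{Proof of Proposition~\ref{p:half}}\label{s:half}

Fix a $\chi$-admissible $\omega$ and a functional $\ell$. Since $Ar^{2/5}\leq\omega(r)\leq Ar^{3/4}$ for $r\geq1$, all thresholds implicit in the word ``large'' will be independent of $\chi$, $\omega$ and $\ell$. Define
\[ h(y)=|y|-\ell(y),\qquad X(a,b)=T(a,b)-\ell(b-a). \]
The function $h$ is non-negative, convex and positively homogeneous. The quantity $X$ obeys the triangle inequality in (\ref{eq:metric}), $\E X(a,b)\geq-C_*$, and
\begin{equation}\label{eq:X}
\|X(a,b)-h(b-a)\|_\psi\leq\omega(|b-a|)\qquad(a\neq b).
\end{equation}

The two main estimates are the following. They are proved in Section~\ref{s:dir}.

\begin{prop}\label{p:low}
Let $\epsilon\in(0,1)$, and let $\chi$ be close enough to $1/2$, in terms of $d$ and $\epsilon$ only. If $|x|=n$ is large and $h(x)\leq\omega(n)/\epsilon$, then there is $y\in\Z^d$ with $|y-x|\leq n/10$ such that
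\[ \PP\{X(0,x)\leq\E X(0,y)-\epsilon\omega(n)\}\leq\epsilon. \]
\end{prop}

\begin{prop}\label{p:mean}
Let $\epsilon\in(0,1)$, and let $\chi$ be close enough to $1/2$, in terms of $d$ and $\epsilon$ only. For every large $r$ there is $y\in\Z^d$ with $r/2\leq|y|\leq2r$ and $\E X(0,y)\leq\epsilon\omega(r)$.
\end{prop}

We also need a tail estimate with constants depending on $d$ alone.

\begin{lemma}\label{l:tails}
If $|x|=n$ is large, then
\begin{gather}
\PP\{|T(0,x)-n|>t\omega(n)\}\leq C\exp\{-t^{5/3}/C\},\qquad0\leq t\leq\log^2n,\label{eq:mod}\\
\E\exp\{6|T(0,x)-n|/\omega(n)\}\leq C.\label{eq:ui}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{p:half}]
Let $\epsilon>0$ be small, and choose $\delta>0$ with $(4d\delta)^{2/5}\leq\epsilon/4$. Apply Proposition~\ref{p:mean}, with $\epsilon\delta/32$ in place of $\epsilon$, to $r=\delta n$ and all $\ell$. Since $\Theta(4dr)\leq\omega(4dr)+C_*$, Lemma~\ref{l:hull} gives $\Theta(n)\leq\epsilon\omega(n)$ for large $n$.

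Given $|x|=n$, choose $\ell$ with $h(x)=0$, and set $Y=(T(0,x)-n)/\omega(n)$. Then $\E Y\leq2\epsilon$, and $\PP\{Y\leq-2\epsilon\}\leq\epsilon$ by Proposition~\ref{p:low}. As $\|Y\|_\psi\leq1$, it follows that $\E|Y|\leq C\sqrt\epsilon$. The inequality $e^{2a}\leq1+2\sqrt a\,e^{3a}$ for $a\geq0$, together with Cauchy--Schwarz and (\ref{eq:ui}), gives $\E e^{2|Y|}\leq1+C\epsilon^{1/4}$. This is at most $2$ for some $\epsilon=\epsilon(d)$, which then determines $\chi$.
\end{proof}

We now develop the tools needed for Lemma~\ref{l:tails} and for the two propositions. Consider the convex body
\[ B_r=\{y\in\R^d:|y|\leq r,\ h(y)\leq\omega(r)\}\ni0, \]
and let $N_r$ be the norm with unit ball $B_r-B_r$. By (\ref{eq:omega}), $k^\chi B_r\subset B_{kr}\subset kB_r$ for $k\geq1$. Thus
\begin{equation}\label{eq:N}
k^{-1}N_r\leq N_{kr}\leq k^{-\chi}N_r,\qquad\frac{|y|}{2r}\leq N_r(y)\leq\frac{|y|}r+\frac{h(y)}{\omega(r)}.
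\end{equation}
In particular, the error made in rounding a point to $\Z^d$ tends to zero in $N_r$ as $r\to\infty$. By John's theorem there is $c$ with $c+\{N_r\leq1/(2d)\}\subset B_r$. Rounding $8dc$, we obtain for large $r$ a vector $w_r\in\Z^d$ such that
\begin{equation}\label{eq:w}
w_r+\{N_r\leq3\}\subset8dB_r.
\end{equation}
Prolonging a segment by $w_r$ at both ends allows us to round its endpoints.

\begin{lemma}\label{l:round}
Let $r$ be large, and let $a',b'\in\Z^d$ with $|b'-a'|\leq r^{3/2}$. There is a function $Y=Y(a',b')$ of $V$, with $\|Y\|_\psi\leq C\omega(r)$, such that for all $a,b\in\Z^d$ with $N_r(a-a'),N_r(b-b')\leq1$:
\begin{itemize}
\item[(a)] $X(a'-w_r,b'+w_r)\leq X(a,b)+Y$;
\item[(b)] $X(a,b)\geq\omega(r)N_r(b-a)-Y$, provided that $|b'-a'|\leq10r$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $\|\max_{N_r(u)\leq1}X(-w_r,u)_+\|_\psi\leq C\omega(r)$. Let $\pi_j(u)$ be a point nearest to $u$ in a $2^{-j}$-net of the unit ball of $N_r$ with at most $(3\cdot2^j)^d$ points, where $\pi_0=0$. By (\ref{eq:w}), the points $y_j=\pi_j(u)-2^{-j}w_r$ satisfy $y_{j+1}-y_j\in2^{-j}4dB_r$. Round them to $\Z^d$, and stop at the first $J$ with $2^J\geq r^{0.9}$. Then $|y_J-u|\leq Cr^{0.1}$.

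At level $j$ there are at most $C^{j+1}$ pairs $(y_j,y_{j+1})$. By (\ref{eq:X}) and (\ref{eq:omega}), the maximum of $|X|$ over these pairs has $\psi$-norm at most $C(j+1)2^{-2j/5}\omega(r)+C_*$. Sum over $j$ and use (\ref{eq:metric}) at scale $r$. The last step and the errors contribute $C_*(r^{0.1}+\log^2r)=o(\omega(r))$. This proves the claim.

The same bound holds for $\max_uX(u,w_r)_+$, using the points $\pi_j(u)+2^{-j}w_r$. The triangle inequality now gives (a). For (b), combine (a) with (\ref{eq:X}) and with $h(b'-a'+2w_r)\geq\omega(r)(N_r(b-a)-C)$, which follows from (\ref{eq:N}).
\end{proof}

Call a potential \emph{regular} (at scale $n$) if $\cE\leq n^{0.01}$ and
\[ \big|T(a,b)-|a-b|\big|\leq n^{0.01}\omega(|a-b|)\qquad(a\neq b,\ |a|,|b|\leq n^2). \]
For large $n$ this fails with probability at most $\exp\{-n^{0.005}\}$. Let $\kappa$ be a constant of type $C_*$ which bounds both the distance between neighbours and the distance from any point of $\R^d$ to $\Z^d$. Put $\Pi=\{u\in\Z^d:|\ell(u)|\leq\kappa\}$.

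Let $k\leq n^{0.01}$ and $q\in\Z^d$ satisfy $n/2\leq k|q|\leq4n$ and $h(q)\leq n^{0.76}$. Take independent copies $V_1,\dots,V_k$ of the potential, and write $X_i$ for $X$ computed from $V_i$. We \emph{glue them along $q$} by setting
\[ V(y)=V_i(y-(i-1)q)\quad\text{if}\quad(i-1)\ell(q)\leq\ell(y)<i\ell(q), \]
with the first and last slabs extended to half-spaces. The result is again a copy of the potential. A \emph{route} is a sequence $v_0,\dots,v_k\in\Z^d$ with
\[ |v_0|\leq n,\qquad|\ell(v_i)|\leq2\kappa,\qquad h(q+v_i-v_{i-1})\leq n^{0.8}. \]
For a route, set $S_{ij}=\sum_{i<l\leq j}X_l(v_{l-1},q+v_l)$. Let $\varepsilon_n=n^{-0.01}\omega(n)$.

\begin{lemma}\label{l:glue}
Let $n$ be large, and let $V,V_1,\dots,V_k$ be regular.
\begin{itemize}
\item[(a)] Every route satisfies $X(iq+v_i,jq+v_j)\leq S_{ij}+\varepsilon_n$ for $i<j$.
\item[(b)] For every $\zeta\in\Pi$ with $|\zeta|\leq n$ there is a route with $v_0=v_k=\zeta$, $v_i-\zeta\in\Pi$, $h(q+v_i-v_{i-1})\leq n^{0.79}$ and $S_{0k}\leq X(\zeta,kq+\zeta)+\varepsilon_n$.
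\end{itemize}
\end{lemma}

\begin{proof}
Given a route, let $a=(l-1)q+v_{l-1}$ and $b=lq+v_l$. Let $T'$ correspond to the translate of $V_l$ which agrees with $V$ on the $l$-th slab. We claim that
\begin{equation}\label{eq:slab}
|T(a,b)-T'(a,b)|\leq Cn^{-0.03}\omega(n).
\end{equation}
We have $n^{0.98}\leq|b-a|\leq5n$. Cutting twice, we find $a'$ and $b'$, at distance $n^{0.9}+O(1)$ from $a$ and $b$ respectively, with
\[ T(a,a')+T(a',b')+T(b',b)\leq T(a,b)+C_*n^{0.01}. \]
By regularity, $h(a'-a)+h(b'-a')+h(b-b')\leq2n^{0.8}$. So $a'$ and $b'$ lie in the slab, and their $\ell$-coordinates are at least $n^{0.9}/2$ away from its faces.

Let $U$ be the intersection of the slab with the ball of radius $20n$ about $a$. Every $(u,u')\in\partial U$ satisfies $|u-a'|+|b'-u'|\geq|b'-a'|+n^{0.9}/2$. Regularity and locality give $|T(a',b')-T'(a',b')|\leq1$. Regularity also shows that $T$ and $T'$ differ by at most $2n^{0.01}\omega(2n^{0.9})\leq Cn^{-0.03}\omega(n)$ on each of the pairs $(a,a')$ and $(b',b)$. The triangle inequality for $T'$ gives one half of (\ref{eq:slab}), and the other half is symmetric. Summing (\ref{eq:slab}) over $l$ proves (a).

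For (b), put $x_0=\zeta$ and $x_k=kq+\zeta$. For $0<i<k$ obtain $x_i$ by cutting $(x_{i-1},x_k)$ with the set $\{y:\ell(y-\zeta)<i\ell(q),\ |y|\leq100n\}$. Regularity gives $|x_i-\zeta|\leq5n$, so the cut occurs at the hyperplane, and $v_i=x_i-iq\in\zeta+\Pi$. Moreover $\sum X(x_{i-1},x_i)\leq X(x_0,x_k)+C_*n^{0.02}$. Using regularity again, $\sum h(x_i-x_{i-1})\leq C_*n^{0.77}$. So $(v_i)$ is a route, and (\ref{eq:slab}) completes the proof.
\end{proof}

\begin{lemma}\label{l:routes}
Let $n$ be large, $r\geq n^{0.9}$ and $|q|\leq2r$. Fix $\zeta$. With probability at least $1-e^{-k}$, every route with $v_0=\zeta$ satisfies
\[ S_{0k}\geq\omega(r)\Big[\frac12\sum_lN_r(q+v_l-v_{l-1})-Ck\Big]. \]
\end{lemma}

\begin{proof}
Round each $v_l$ to a point $\bar v_l$ of a maximal $1$-separated subset of $(\Z^d,N_r)$ containing $\zeta$, with $\bar v_0=\zeta$. The vectors $q+\bar v_l-\bar v_{l-1}$ have length at most $10r$. By Lemma~\ref{l:round}(b), it suffices to bound
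\[ \Xi=\sup_{\bar v}\sum_l\Big[\frac{Y_l(\bar v_{l-1},q+\bar v_l)}{\omega(r)}-\frac12N_r(q+\bar v_l-\bar v_{l-1})\Big] \]
by $Ck$, where $Y_l$ is computed from $V_l$. The $Y_l$ are independent for different $l$. By comparison of volumes, the sum of $e^{-N_r(\bar v-y)/C}$ over a $1$-separated set of points $\bar v$ is bounded uniformly in $y$. Replacing the supremum by a sum gives $\E e^{\Xi/C}\leq C^k$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tails}]
Choose $\ell$ with $h(x)=0$. For $1\leq k\leq\log^4n$, let $r=n/k$ and let $q$ be a lattice point nearest to $x/k$. Apply Lemma~\ref{l:glue}(a) to the route $v\equiv0$, whose sum has independent terms obeying (\ref{eq:X}). In the other direction apply Lemmata~\ref{l:glue}(b) and~\ref{l:routes}. With probability at least $1-3e^{-k}$ we obtain
\[ |X(0,x)|\leq Ck\omega(r)+2\varepsilon_n\leq Ck^{3/5}\omega(n). \]
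Here (\ref{eq:metric}) was used to pass from $kq$ to $x$. Taking $k=\lfloor(t/C)^{5/3}\rfloor$ proves (\ref{eq:mod}).

For $t\geq\log^2n$ use Lemma~\ref{l:chain}(b), with $r=n/L$ and $\sigma=\omega(2r)\leq(2/L)^{2/5}\omega(n)$, where $L$ is a large constant of type $C_*$. It bounds the probability in (\ref{eq:mod}) by $n^{C_*}e^{-8t}\leq e^{-7t}$. The two tail bounds imply (\ref{eq:ui}).
\end{proof}

\section{Proof of Propositions~\ref{p:low} and~\ref{p:mean}}\label{s:dir}

We compare $X$ with a finite directed model. Let $K$ be a large integer, and let $n$ be large depending on $K$. We use three scales,
\[ r_0=nK^{-3},\qquad r=nK^{-1},\qquad R=nK^{-1/10}, \]
and the abbreviations
\[ \sigma=\omega(r),\qquad w=w_{r_0},\qquad\lambda=\log^{2/3}K,\qquad\Lambda=\log^2K. \]
An event is \emph{negligible} if, for every $p$, its probability is at most $K^{-p}$ once $K$ is large in terms of $d$ and $p$, and $n$ is then large. A union of $K^C$ events which are uniformly negligible is negligible.

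Lemma~\ref{l:round}(b) and a union bound over a net show that, off a negligible event,
\begin{equation}\label{eq:U}
X(a,b)\geq\omega(R)(N_R(b-a)-\Lambda)\quad\text{if }N_R(a),N_R(b)\leq K^3,\ |b-a|\leq5R.
\end{equation}

Let $K\leq k\leq2K$, and let $q\in\Z^d$ satisfy
\begin{equation}\label{eq:q}
0.9r\leq|q|\leq1.1r,\qquad h(q)\leq\Lambda\omega(n)/K.
\end{equation}
Put $q^+=q+2w$. Since $\omega(n)\leq K^{3/4}\sigma$, we have $h(q)\leq\sigma$ and $h(q^+)\leq2\sigma$. Let $\cN\ni0$ be a maximal subset of $\{u\in\Pi:N_r(u)\leq K^2\}$ which is $1$-separated in $N_{r_0}$. By (\ref{eq:N}), $\#\cN\leq(3K^4)^d$. For $u,u'\in\cN$ write
\[ h^+(u,u')=h(q^++u'-u),\qquad X_i^+(u,u')=X_i(u-w,q+u'+w). \]
The pair $(u,u')$ is a \emph{step} if $h^+\leq n^{0.8}$; then $0.8r\leq|q^++u'-u|\leq1.2r$. A step is \emph{light} if $h^+\leq\Lambda^2\omega(R)$. The weight of a light step is
\[ \xi_i(u,u')=h^++\E\big[\,\tau_0(X_i^+-h^+)\ \big|\ V_i(y):N_R(y-u)\leq2\Lambda^3\big], \]
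where $\tau_0$ denotes truncation to $[-\lambda\sigma,\lambda\sigma]$. Every pair $(u,u)$ is a light step, and $\E|\xi_i(u,u)|\leq C\sigma$.

\begin{lemma}\label{l:weights}
Off a negligible event, for all $i$, we have $|X_i^+-h^+|\leq\lambda\sigma$ on all steps and $|\xi_i-X_i^+|\leq\sigma/K$ on all light steps.
\end{lemma}

\begin{proof}
The first statement follows from (\ref{eq:mod}), since $\lambda^{5/3}=\log^{10/9}K$. For the second, let $a=u-w$, $b=q+u'+w$, and
\[ U=\{y:N_R(y-a)\leq\Lambda^3,\ |y-a|\leq5r\}. \]
This set contains $b$ by (\ref{eq:N}), and is contained in the set of sites on which we condition. Drop the index $i$, and resample the potential outside the latter set. Off a negligible event both potentials are regular and satisfy (\ref{eq:U}), and $X(a,b)\leq(\Lambda^2+\Lambda)\omega(R)$.

Let $(y,y')\in\partial U$. If $|y-a|\geq5r-\kappa$, then $T'(a,y)+T(y',b)\geq4r\geq T(a,b)+r$. Otherwise $N_R(y-a)\geq\Lambda^3-1$, so $X'(a,y)+X(y',b)\geq(\Lambda^3-3\Lambda)\omega(R)$. By locality, $|X(a,b)-X'(a,b)|\leq1$.

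Consequently $\E|\xi_i-h^+-\tau_0(X_i^+-h^+)|\leq1+2\lambda\sigma p_0$, where $p_0$ is the probability of a negligible event. Since $\sigma\to\infty$ with $n$, Markov's inequality finishes the proof.
\end{proof}

A \emph{path} is a sequence $u_0=0,u_1,\dots,u_k=0$ in $\cN$ whose consecutive pairs are steps. A \emph{label} is a sequence $\Gamma\in(\cN\cup\{*\})^k$ with at most $K^{1/5}$ stars, such that $\Gamma_i=\Gamma_{i+1}$ unless one of the two is a star. A path \emph{fits} $\Gamma$ if, whenever $\Gamma_i\neq*$, its $i$-th step is light and
\[ N_R(u_{i-1}-\Gamma_i),\ N_R(u_i-\Gamma_i)\leq\Lambda^2. \]
Discard the labels that no path fits; this is a deterministic condition. Define
\begin{gather*}
F_\Gamma=\min_{u\text{ fits }\Gamma}\Big[\sum_{\Gamma_i\neq*}\xi_i(u_{i-1},u_i)+\sum_{\Gamma_i=*}h^+(u_{i-1},u_i)\Big],\\
F=F_k=-\tau\log\sum_\Gamma e^{-F_\Gamma/\tau},\qquad p_\Gamma=e^{(F-F_\Gamma)/\tau},\qquad\tau=K^{1/5}\sigma.
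\end{gather*}
There are at most $\exp\{CK^{1/5}\log K\}$ labels, so
\begin{equation}\label{eq:soft}
0\leq\min_\Gamma F_\Gamma-F\leq CK^{2/5}\sigma\log K.
\end{equation}
A change of $V_i$ alters each $F_\Gamma$, and hence $F$, by at most $2\lambda\sigma$. It therefore alters each $p_\Gamma$ by a factor of at most $e^\eta$, where $\eta=4\lambda K^{-1/5}$. If $\Gamma_i=*$, then $F_\Gamma$ does not depend on $V_i$. Otherwise it depends on $V_i$ only through the sites with $N_R(y-\Gamma_i)\leq3\Lambda^3$.

A superscript $\zeta$ will mean that every $V_i$ is replaced by $V_i(\cdot+\zeta)$.

\begin{lemma}\label{l:compare}
\textup{(a)} $\E F\geq\E X(0,kq^+)-K^{0.45}\sigma$.

\textup{(b)} Glue $V_1,\dots,V_k$ along $q$. Let $\zeta\in\Pi$, $|\zeta|\leq n$ and $N_R(\zeta)\leq K$. Off a negligible event, $X(\zeta,kq+\zeta)\leq3\Lambda\omega(n)$, and there is a path $u$ with
\begin{equation}\label{eq:path}
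\sum_iX_i^{+,\zeta}(u_{i-1},u_i)\leq X(\zeta,kq+\zeta)+K^{1/4}\sigma.
\end{equation}
Off a negligible event, also $F^\zeta\leq X(\zeta,kq+\zeta)+K^{0.45}\sigma$.
\end{lemma}

\begin{proof}
On the event of Lemma~\ref{l:weights}, the bracket in the definition of $F_\Gamma$ differs from $\sum_iX_i^+(u_{i-1},u_i)$ by at most $2K^{1/5}\lambda\sigma$.

(a) Glue the potentials $V_i(\cdot-w)$ along $q^+$. Every path is then a route, and its sum $S_{0k}$ equals $\sum_iX_i^+(u_{i-1},u_i)$. By Lemma~\ref{l:glue}(a) and (\ref{eq:soft}), $F\geq X(0,kq^+)-\frac12K^{0.45}\sigma$ off a negligible event. The exceptional event contributes $o(\sigma)$ to the expectation, because $F\geq-3K\lambda\sigma$ and $\|X(0,kq^+)\|_\psi\leq CK\sigma$.

(b) We discard negligible events without further mention. The first bound follows from (\ref{eq:X}) and (\ref{eq:q}). Write the route of Lemma~\ref{l:glue}(b) as $(\zeta+v_i)$, so that $v_i\in\Pi$ and $v_0=v_k=0$. Then
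\begin{equation}\label{eq:total}
S_{0k}\leq4\Lambda\omega(n)\leq K\sigma.
\end{equation}
Lemma~\ref{l:routes} and $N_r(q)\leq3$ give $N_r(v_i)\leq CK\leq K^2$. Choose $u_i\in\cN$ with $N_{r_0}(u_i-v_i)\leq1$ and $u_0=u_k=0$. By (\ref{eq:w}) and the subadditivity of $h$, we have $h^+(u_{i-1},u_i)\leq n^{0.79}+16d\,\omega(r_0)$, so $u$ is a path. Lemma~\ref{l:round}(a) at scale $r_0$, with a union bound over steps, gives
\begin{equation}\label{eq:onestep}
X_i^{+,\zeta}(u_{i-1},u_i)\leq S_{i-1,i}+\Lambda\omega(r_0).
\end{equation}
Since $\omega(r_0)\leq K^{-4/5}\sigma$, this proves (\ref{eq:path}).

It remains to find a label that $u$ fits. Let $0\leq j-i\leq K^{9/10}$. Then $|(j-i)q+v_j-v_i|\leq2R$. Also $N_R((j-i)q)\leq2$, by (\ref{eq:N}), (\ref{eq:q}) and $\omega(n)\leq K^{3/40}\omega(R)$. Lemma~\ref{l:glue}(a) and (\ref{eq:U}) therefore yield
\begin{equation}\label{eq:piece}
S_{ij}\geq\omega(R)(N_R(v_j-v_i)-2\Lambda).
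\end{equation}
Starting from $i=0$, let $j>i$ be the first index at which one of the following occurs:
\begin{itemize}
\item[(i)] $N_R(v_j-v_i)>\Lambda^2/2$ or $S_{j-1,j}>\Lambda^2\omega(R)/2$;
\item[(ii)] $j-i=\lfloor K^{9/10}\rfloor$ or $j=k$.
\end{itemize}
Set $\Gamma_j=*$ and $\Gamma_l=u_i$ for $i<l<j$, and continue from $j$. The unstarred steps have endpoints within $\Lambda^2/2+2$ of $u_i$ in $N_R$. They are light by (\ref{eq:onestep}) and Lemma~\ref{l:weights}.

By (\ref{eq:piece}), applied to $(i,j)$ or to $(i,j-1)$, an interval of type (i) has $S_{ij}\geq\omega(R)$. There are at most $3K^{1/10}$ other intervals, and each has $S_{ij}\geq-2\Lambda\omega(R)$. Comparison with (\ref{eq:total}) shows that there are at most $C\Lambda K^{1/10}\leq K^{1/5}$ stars. Thus $\Gamma$ is a label that $u$ fits, and the bound on $F^\zeta$ follows from (\ref{eq:path}).
\end{proof}

Let $\E_i$ denote integration over $V_i$, and let $D_i=1-\E_i$. The trivial bound on $\E(D_iF)^2$ is $4\lambda^2\sigma^2$, and hypercontractivity will gain a factor smaller than $\log K=\lambda^{3/2}$. So we must save a factor of $\lambda$.

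\begin{lemma}\label{l:insert}
Fix $\delta\in(0,1)$, and let $K$ be large in terms of $d$ and $\delta$. There is $k$ with $K<k\leq(1+\delta)K$ such that $\E(D_iF_k)^2\leq C\lambda\sigma^2/\delta$ for all $i$.
\end{lemma}

\begin{proof}
The path $u\equiv0$ shows that $\E F_K\leq CK\sigma$. Lemma~\ref{l:compare}(a) gives $\E F_k\geq-K\sigma$ for $K\leq k\leq2K$. Hence $\E F_k-\E F_{k-1}\geq-C\sigma/\delta$ for some $k$ in the stated range.

Let $F'$ be $F_{k-1}$ computed from $(V_j)_{j\neq i}$, and let $p'_\Gamma$ be its weights. For each label $\Gamma$ of length $k-1$ take an optimal path, and let $u^\Gamma$ be its position after $i-1$ steps. Insert $(u^\Gamma,u^\Gamma)$ as a new $i$-th step. At the same place in $\Gamma$, insert a copy of an adjacent unstarred entry, or $u^\Gamma$ if there is no such entry. The new path fits the new label. Different labels remain different, since deleting the new entry recovers $\Gamma$. By Jensen's inequality,
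\[ F_k\leq F'+\sum_\Gamma p'_\Gamma\,\xi_i(u^\Gamma,u^\Gamma). \]
Both $p'_\Gamma$ and $u^\Gamma$ are independent of $V_i$, so $\E(F_k-F')_+\leq C\sigma$. By the choice of $k$, it follows that $\E|F_k-F'|\leq C\sigma/\delta$. Since $D_iF'=0$, we get $\E|D_iF_k|\leq C\sigma/\delta$. Finally, $|D_iF_k|\leq2\lambda\sigma$.
\end{proof}

Hypercontractivity fails on general product spaces, but holds for functions whose logarithm varies slowly. A related principle for logarithmic Sobolev inequalities appears in \cite{STY}.

\begin{lemma}\label{l:hyper}
Let $f>0$ be a function on a finite product of probability spaces, and suppose that changing one coordinate changes $f$ by a factor of at most $e^\eta$. Obtain $\mathbf V'$ from $\mathbf V$ by resampling each coordinate independently with probability $1-t$. If $\eta\leq(1-t)/C$, then
\[ \E f(\mathbf V)f(\mathbf V')\leq(\E f^p)^{2/p},\qquad p=(3+t)/2. \]
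\end{lemma}

\begin{proof}
The left-hand side is $\|\prod_jP_jf\|_2^2$, where $P_j=\sqrt t+(1-\sqrt t)\E_j$. In one variable, normalise $f=1+\phi$ with $\E\phi=0$, so that $|\phi|\leq2\eta$. By Taylor's formula,
\[ \|f\|_p^2\geq1+(p-1)(1-C\eta)\E\phi^2\geq1+t\E\phi^2=\|P_1f\|_2^2. \]
The assumption on $f$ is preserved by every $P_j$. By induction and Minkowski's inequality, with $P=\prod_{j>1}P_j$,
\[ \|P_1Pf\|_2\leq\big\|\|Pf\|_{L^p(V_1)}\big\|_{L^2(V_2,\dots)}\leq\big\|\|Pf\|_{L^2(V_2,\dots)}\big\|_{L^p(V_1)}\leq\|f\|_p.\qedhere \]
\end{proof}

Since $d\geq2$, there is $\zeta_0\in\ker\ell$ with $N_R(\zeta_0)=15\Lambda^3$. Let $Z\subset\Pi$ consist of lattice points nearest to $j\zeta_0$, $1\leq j\leq K^{1/50}$. These points are more than $14\Lambda^3$ apart in $N_R$. For fixed $\delta$ and large $K$, (\ref{eq:N}) gives
\begin{equation}\label{eq:Z}
N_R(\zeta)\leq16\Lambda^3K^{1/50},\qquad N_{\delta n}(\zeta)\leq(\delta K^{1/10})^{-2/5}N_R(\zeta)\leq1\qquad(\zeta\in Z).
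\end{equation}
Following \cite{BKS}, we average over these translations and set $\bar F=(\#Z)^{-1}\sum_{\zeta\in Z}F^\zeta$.

\begin{lemma}\label{l:var}
For $k$ as in Lemma~\ref{l:insert}, $\Var\bar F\leq C\delta^{-1}K\sigma^2\log^{-1/6}K$.
\end{lemma}

\begin{proof}
Put $t=1-\log^{-5/6}K$ and $\mathbf V=(V_1,\dots,V_k)$. Obtain $\mathbf V^i$ by resampling each $V_j$, $j\neq i$, with probability $1-t$. We have $1\leq jt^{j-1}+(1-t)j$ for integers $j\geq1$. Applying this to the terms of degree $j$ in the Hoeffding decomposition of $\bar F$ gives
\begin{equation}\label{eq:hoeff}
\Var\bar F\leq\sum_i\E\big[D_i\bar F(\mathbf V)\,D_i\bar F(\mathbf V^i)\big]+(1-t)\sum_i\E(D_i\bar F)^2.
\end{equation}
(This is the relation between chaos and superconcentration from \cite{Ch}.) By Lemma~\ref{l:insert} and convexity, the second term is at most $C\delta^{-1}K\sigma^2\log^{-1/6}K$.

Fix $i$, and put $\hat p_\Gamma=\E_ip_\Gamma$. On the segment joining the vectors $(F_\Gamma)$ for two values of $V_i$, the gradient of the soft minimum is $(\hat p_\Gamma(1+O(\eta)))_\Gamma$. Therefore
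\[ D_iF=\sum_\Gamma\hat p_\Gamma D_iF_\Gamma+O(\eta\lambda\sigma). \]
The conditional covariance $\E_i[D_iF^\zeta_\Gamma(\mathbf V)D_iF^{\zeta'}_{\Gamma'}(\mathbf V^i)]$ is at most $4\lambda^2\sigma^2$. It vanishes if $\Gamma_i$ or $\Gamma'_i$ is a star. It also vanishes if $N_R(\zeta+\Gamma_i-\zeta'-\Gamma'_i)>6\Lambda^3$, since the two factors then depend on disjoint sets of entries of $V_i$.

Let $c$ run over a maximal $\Lambda^3$-separated subset of $(\R^d,N_R)$, and define
\[ f_c=\frac1{\#Z}\sum_{\zeta\in Z}\ \sum_{\Gamma:\,\Gamma_i\neq*}\hat p^{\,\zeta}_\Gamma\,1\{N_R(\zeta+\Gamma_i-c)\leq7\Lambda^3\}. \]
The preceding observations bound the $i$-th term of the first sum in (\ref{eq:hoeff}) by
\[ C\lambda^2\sigma^2\Big[\eta+\sum_c\E f_c(\mathbf V)f_c(\mathbf V^i)\Big]. \]
We have $f_c\leq1$ and $\sum_cf_c\leq C$. The expectation $\E\hat p^{\,\zeta}_\Gamma$ does not depend on $\zeta$, and for each $\Gamma$ at most one $\zeta$ contributes to $f_c$. Hence $\E f_c\leq1/\#Z$. Each $f_c$ which is not identically zero satisfies the assumption of Lemma~\ref{l:hyper}, as a function of $(V_j)_{j\neq i}$. Since $2/p-1\geq(1-t)/4$,
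\[ \sum_c\E f_c(\mathbf V)f_c(\mathbf V^i)\leq\sum_c(\E f_c)^{2/p}\leq C(\#Z)^{-(1-t)/4}\leq C\exp\{-(\log K)^{1/6}/C\}. \]
So the first sum in (\ref{eq:hoeff}) is $o(K\sigma^2\log^{-1/6}K)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:low}]
We choose $\delta$ small and then $K$ large, both in terms of $d$ and $\epsilon$, and require that $\chi\geq1/2-1/\log K$. Then
\begin{equation}\label{eq:chi}
\sqrt K\,\sigma\leq K^{1/2-\chi}\omega(n)\leq3\omega(n).
\end{equation}
Let $a=w_{\delta n}$, and let $q$ be a lattice point nearest to $(x+2a)/K$. It satisfies (\ref{eq:q}). Take $k$ from Lemma~\ref{l:insert}, and glue along $q$. For $\zeta\in Z$,
\[ X(\zeta,kq+\zeta)\leq X(\zeta,a)+X(a,a+x)+X(a+x,kq+\zeta)+2\cE. \]
Consider the displacements
\[ a-\zeta,\qquad kq+\zeta-a-x=(a+\zeta)+(k-K)q+(Kq-x-2a). \]
By (\ref{eq:w}) and (\ref{eq:Z}), both have length at most $C\delta n$, and $h$ is at most $C\omega(\delta n)+C\delta\omega(n)/\epsilon$ on both. By (\ref{eq:X}),
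\[ \E\big[|X(\zeta,a)|+|X(a+x,kq+\zeta)|+2\cE\big]\leq C(\delta^{2/5}+\delta/\epsilon)\omega(n)\leq\epsilon^2\omega(n)/16 \]
for small $\delta$. Average over $\zeta$, and use Markov's inequality and Lemma~\ref{l:compare}(b). With probability at least $1-\epsilon/2$,
\[ \bar F\leq X(a,a+x)+\epsilon\omega(n)/4+K^{0.45}\sigma. \]
On the other hand, Lemmata~\ref{l:compare}(a) and~\ref{l:var}, (\ref{eq:chi}) and Chebyshev's inequality show that, with probability at least $1-\epsilon/2$,
\[ \bar F\geq\E X(0,kq^+)-K^{0.45}\sigma-\epsilon\omega(n)/4. \]
By (\ref{eq:chi}), $K^{0.45}\sigma<\epsilon\omega(n)/4$ for large $K$. The variable $X(a,a+x)$ has the law of $X(0,x)$. The proposition follows with $y=kq^+$, because $|y-x|\leq C(\delta+K^{-2})n+C_*K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:mean}]
Choose $K$ large in terms of $d$ and $\epsilon$, and put $n=Kr$ and $k=K$. Let $q$ be a lattice point nearest to a vector $v$ with $|v|=\ell(v)=r$. Apply Lemma~\ref{l:compare}(b) with $\zeta=0$. With probability at least $1/2$, some path satisfies
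\[ \sum_iX_i^+(u_{i-1},u_i)\leq3\Lambda K^{3/4}\sigma+K^{1/4}\sigma\leq\epsilon K\sigma/2, \]
and hence one of its terms is at most $\epsilon\sigma/2$. There are at most $J=K(3K^4)^{2d}$ choices of an index and a step. So there is a deterministic $x$, with $0.8r\leq|x|\leq1.2r$, such that
\[ \PP\{X(0,x)\leq\epsilon\sigma/2\}\geq1/(2J). \]
By (\ref{eq:X}), this forces $h(x)\leq C\omega(|x|)\log J$.

Apply Proposition~\ref{p:low} to $x$, with a parameter $\epsilon'$ smaller than each of $1/(2J)$, $1/(C\log J)$ and $\epsilon/4$. The event in the last display cannot be contained in the event of that proposition. Hence $\E X(0,y)\leq\epsilon\sigma/2+\epsilon'\omega(|x|)\leq\epsilon\omega(r)$, and $r/2\leq|y|\leq2r$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}

Choose $\chi'$ with $\max(\chi,0.45)<\chi'<1/2$, and put $\beta=1/(1-\chi')$. We may assume that $n=|x|$ is large. We may also assume that $t\leq C_*n$, since for potentials in a compact subset of $(0,\infty)$ the probability vanishes for larger $t$. Let $L$ be a large constant of type $C_*$, and set $r=L(n/t)^\beta$. Then
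\[ \frac nr=\frac{t^\beta}{Ln^{\beta-1}},\qquad t=L^{1/\beta}\,\frac nr\,r^{\chi'}. \]
If $r>n$, the bound (\ref{eq:tail}) is trivial. Otherwise Theorem~\ref{thm:main} allows us to apply Lemma~\ref{l:chain}(b) with $\sigma=C_*r^\chi$. We obtain
\begin{multline*}
\PP\{|T(0,x)-n|\geq t\}\leq\exp\Big\{\frac nr\Big(C_*\log r-\frac{L^{1/\beta}r^{\chi'-\chi}}{C_*}\Big)\Big\}\\
+\PP\big\{\cE'+\log r\geq L^{1/\beta}r^{\chi'}/C_*\big\}.
\end{multline*}
For large $L$ the first term is at most $e^{-n/r}$. If $z=0$ and $V(0)$ lies in a compact subset of $(0,\infty)$, then $\cE'\leq C_*$ and the second term vanishes. In the general case, $t\leq\|x\|^{3/5}$ implies $r\geq n^{0.72}$, so that $r^{\chi'}\geq n^{0.32}$ and $n/r\leq n^{0.28}$. By (\ref{eq:E}), the second term is then at most $e^{-n/r}$ as well. \qed

\section{A remark}

The operator enters the proof of Theorem~\ref{thm:main} only through the symmetry and translation covariance of $G$, Lemma~\ref{l:apriori}, and the inequality (\ref{eq:res}). In case (L), the density of the potential is needed only for the lower bounds on $|G|$ in that lemma. We do not know how to obtain these bounds for a Bernoulli potential at a general non-real energy, so for such potentials we leave the question of \cite{S} open. We also make no claim at real energies where both (P) and (L) fail.

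The exponent given by the proof has the form $1/2-1/\log K$ with $K=K(d)$ very large. It is far from the value $1/3$ expected in the plane.

\end{document}
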